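\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\oP}{o_{\mathbb P}(1)}
\newcommand{\eps}{\varepsilon}
\newcommand{\knorm}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{examp}{Example}

\begin{document}

\title{The Price of a Constraint in Sparse Optimization:\\
Exact First-Order and Global Values on Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
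We study the minimization of $\ell(Ax)$ over the $k$-sparse points of a set $C\subseteq\R^n$.
The $m\times n$ matrix $A$ has i.i.d.\ Gaussian entries, the loss $\ell$ is any Lipschitz function independent of $A$, convex or not, and $C$ is any bounded permutation-invariant set.
In the limit $k\to\infty$, $k/n\to0$, with $m$ proportional to $k\log(n/k)$, we determine the global optimal value and, for every $T$, the best value reachable with $T$ products by $A^\top$ and $o(m)$ matrix--vector products in all.
Both are given by one Gaussian control problem.
The second value converges at the rate $O(1/T)$, and the first is obtained from its limit by enlarging the feasible set in the order defined by the top-$(j,2)$ norms of Tono, Takeda and Gotoh.
If the feasible set is closed under this enlargement, then $O(1/\eps)$ products give an $\eps$-global optimum for every such loss, with no relaxation of the sparsity level.
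When an $\ell_p$-norm bound is added to a Euclidean one, this conclusion holds for all radii and losses exactly when $p\le2$.
If the enlargement lowers the value, recovering any fixed amount of the difference takes $\Omega(m)$ products.
For sparse principal component analysis and sparse nonnegative least squares in this model, the optimal $T$-step error is found explicitly.
It has order $1/T$, so no dimension-free $O(1/T^2)$ rate is possible.
\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Background}

Many problems in statistics, signal processing and finance ask for a vector that has at most $k$ nonzero entries and also lies in a simple set $C$, such as a ball, an orthant or a budget hyperplane.
These problems are NP-hard even when $C=\R^n$~\cite{natarajan}, and large instances are usually attacked by first-order methods.

Building on~\cite{gtt}, Tono, Takeda and Gotoh~\cite{ttg} wrote the sparsity constraint as the difference-of-convex (DC) equation $\|x\|^2-\knorm{x}_{k,2}^2=0$.
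Here the top-$(k,2)$ norm $\knorm{x}_{k,2}$ is the Euclidean norm of the $k$ entries of largest magnitude.
This gives a proximal DC algorithm (PDCA) that needs one gradient and one projection onto $C$ per iteration, and an accelerated version (APDCA).
The guarantees for the sparse problem concern stationary points.
The main question left open in~\cite{ttg} is whether there is a convergence rate for this problem like the $O(1/T^2)$ bound on the optimality gap of a convex program.

The work~\cite{ttg} shows that a simple constraint $C$ adds almost nothing to the cost of one iteration.
It does not tell us what $C$ does to the number of iterations, or to the value that can be reached at all.
This leads to three questions.
How close to the global optimum can any method get with $T$ gradients?
Can acceleration give the rate $1/T^2$?
Which sets $C$ put the global optimum out of reach?

\subsection{Contributions}

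We answer these questions for objectives $\ell(Ax)$ with a Gaussian matrix $A$.
The loss $\ell$ is $1$-Lipschitz and independent of $A$, and need not be convex, smooth or separable.
The set $C$ is bounded and permutation-invariant.
The dimensions satisfy $k\to\infty$, $k/n\to0$ and $2k\log(n/k)/m\to R\in(0,\infty)$.
All values below hold up to $o(1)$ with high probability.

First, we find the best value reachable with $T$ products by $A^\top$, for every $T$.
It is the value $V_T$ of a control problem in which each block of coefficients buys a drift proportional to its $\ell_1$-norm and adds noise equal to its $\ell_2$-norm.
A block greedy algorithm attains $V_T$ (Theorem~\ref{thm:upper}).
No method beats it by $\eps$ with at most $c(\eps,R)m$ products in all, whatever it computes between them (Theorem~\ref{thm:lower}).
This covers PDCA, APDCA and iterative hard thresholding.
When $C$ lies in the unit ball, $V_T$ is within $\sqrt R/(T+1)$ of a limit $V_\infty$.

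Second, we find the global optimal value (Theorem~\ref{thm:global}).
Enlarge the feasible set by every $z$ that has the same norm as some feasible $x$ and satisfies $\knorm{z}_{j,2}\ge\knorm{x}_{j,2}$ for all $j$.
Then
\[
\text{global optimum over the feasible set}\;=\;\text{first-order limit over the enlarged set}.
\]
This gives the exact price of a constraint.
The price is zero for every loss when $C$ is an intersection of Euclidean balls, spheres, the nonnegative orthant and $\ell_p$-balls with $p\le2$.
It can be positive for every $p>2$.

Third, we evaluate the formulas for Gaussian versions of the three examples of~\cite{ttg}.
For nonnegative least squares with a unit target, the best squared residual after $T$ gradients is $(1+R/T)^{-T}$, and the global optimum is $e^{-R}$.
For sparse principal component analysis (PCA), the optimal error also has order exactly $1/T$.
For the minimum-variance portfolio, the budget constraint has a positive price.

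We measure cost in matrix--vector products.
In the three examples the algorithm is explicit and runs in time $O(Tmn)$.
For a general loss it uses the solution of the control problem, which does not depend on $A$ but may be expensive to compute.

The paper is organized as follows.
Section~\ref{sec:prelim} gives the setting and reviews earlier work.
Section~\ref{sec:control} introduces the control problem and the algorithm.
Section~\ref{sec:global} treats the global optimum, and Section~\ref{sec:examples} the examples.
The two longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem settings}

We write $\|\cdot\|$ for the Euclidean or operator norm, $[n]=\{1,\dots,n\}$, and $x_B$ for the vector that equals $x$ on $B$ and vanishes elsewhere.
We order the entries of $x$ as $|x_{(1)}|\ge\dots\ge|x_{(n)}|$, so that $\knorm{x}_{j,2}^2=x_{(1)}^2+\dots+x_{(j)}^2$.
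The problem is
\begin{equation}\label{eq:problem}
\OPT:=\inf_{x\in C_k}\ell(Ax),\qquad C_k:=\{x\in C:\|x\|_0\le k\}.
\end{equation}
All objects may depend on $m$, and limits are taken as $m\to\infty$.
We write ``w.h.p.'' for ``with probability tending to one'', and $\oP$ for a term that tends to zero in probability.
The following assumptions are in force throughout.

\begin{assumption}\label{ass}
\begin{enumerate}[{(}a{)}]
\item $k\to\infty$, $n/k\to\infty$ and $2k\log(n/k)/m\to R\in(0,\infty)$.
\item The entries of $A\in\R^{m\times n}$ are independent $N(0,1/m)$ variables.
\item $\ell:\R^m\to\R$ is deterministic and $1$-Lipschitz.
\item $C$ is a deterministic subset of the unit ball, it is invariant under permutations of the coordinates, and $C_k\ne\emptyset$.
\end{enumerate}
\end{assumption}

By (a), $k=o(m)$ and $m=o(n)$.
We put
\[
\gamma:=\sqrt{2\log(n/k)/m},\qquad \Sigma:=\{x\in\R^n:\|x\|_0\le k,\ \|x\|\le1\},
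\]
so that $\gamma^2k\to R$.
A random loss independent of $A$ is covered by conditioning.
A ball of any fixed radius $\rho$ is covered by passing to the loss $\ell(\rho\,\cdot)/\rho$.
Condition (c) holds for every empirical risk $m^{-1}\sum_i\ell_i(\sqrt m\,y_i)$ with $1$-Lipschitz $\ell_i$, including the logistic, hinge and ramp losses.
The three examples of~\cite{ttg} take the following form.

\begin{examp}[sparse PCA]\label{ex:pca}
Maximize $\|Ax\|^2$ over $\Sigma$. Here $\ell(y)=-\|y\|$.
\end{examp}
\begin{examp}[sparse portfolio selection with equal mean returns]\label{ex:port}
Minimize $\|Ax\|^2$ over the $k$-sparse $x$ with $\sum_ix_i=\sqrt k$.
Here $\ell(y)=\|y\|$, and the budget is scaled so that the value has order one.
\end{examp}
\begin{examp}[sparse nonnegative least squares]\label{ex:ls}
For a fixed unit vector $b$, minimize $\|Ax-b\|^2$ over the $k$-sparse $x$ that are nonnegative on a given set of coordinates.
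Here $\ell(y)=\|y-b\|$.
\end{examp}

Section~\ref{sec:examples} reduces the last two examples to Assumption~\ref{ass}(d).

\begin{definition}
A \emph{$T$-round method with budget $N$} is a possibly randomized algorithm that accesses $A$ only through \emph{forward products} $v\mapsto Av$ and \emph{backward products} $w\mapsto A^\top w$.
It makes at most $N$ products, of which at most $T$ are backward.
It knows $\ell$ and $C$, and its queries and output are arbitrary measurable functions of the earlier answers and its random seed.
\end{definition}

A function value costs one forward product, and a gradient $A^\top\nabla\ell(Ax)$ costs one product of each kind.
So with prescribed or backtracked step sizes, $T$ iterations of PDCA form a $T$-round method, and $T$ iterations of APDCA form an $O(T)$-round method.
Solving the problem exactly on a chosen support, as in the rounding step of~\cite{ttg}, costs $k=o(m)$ further forward products.
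On the other hand, $m$ backward products reveal all of $A$.

We use the following standard facts~\cite{ledoux,vershynin}.
Let $\xi$ be a vector of independent $N(0,1/m)$ variables, of any dimension.
\begin{enumerate}[{(G}1{)}]
\item If $F$ is $1$-Lipschitz, then $\E e^{t(F(\xi)-\E F(\xi))}\le e^{t^2/(2m)}$ for all real $t$.
Hence $F(\xi)$ has variance at most $1/m$, and each of its tails at distance $\eta$ from the mean has probability at most $e^{-m\eta^2/2}$.
\item If $\Prob(\xi\in K)\ge1/2$, then $\Prob(\dist(\xi,K)\ge r)\le e^{-mr^2/2}$ for $r\ge0$.
\item An $a\times b$ matrix of such variables has expected norm at most $(\sqrt a+\sqrt b)/\sqrt m$.
\end{enumerate}
Also, any subset of a ball of radius $\rho\ge\eta$ in $\R^a$ contains an $\eta$-net of at most $(3\rho/\eta)^a$ points.
From now on, $\xi$ has dimension $m$.

\subsection{Existing approaches}
\subsubsection{Guarantees for arbitrary data}

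The standard global guarantees assume a restricted condition number $\kappa$ and relax the sparsity level.
Iterative hard thresholding matches the best $k$-sparse value with $O(\kappa^2k)$ nonzero entries~\cite{jtk}, and a regularized version needs $O(\kappa k)$~\cite{as}.
Lin, Mirrokni and Woodruff~\cite{lmw} showed that no smaller power of $\kappa$ is possible in polynomial time, under a small-set expansion hypothesis.
De Vazelhes, Yuan and Gu~\cite{dyg} obtained guarantees with relaxed sparsity for sets $C$ whose projections preserve supports.
We keep the sparsity level fixed and assume random data instead.

\subsubsection{Guarantees for random data}

Venkataramanan, Sarkar and Tatikonda~\cite{vst} split the columns into $k$ sections and chose one column per section greedily.
They reached the squared residual $e^{-R}$ in $k$ steps, so the limiting value in Example~\ref{ex:ls} is theirs.
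Exhaustive search in that model is analyzed by a second moment argument in~\cite{vt}.
Gamarnik and Li~\cite{gl} used a similar incremental procedure for the largest average submatrix, and Bhamidi, Gamarnik and Gong~\cite{bgg} proved it optimal among online algorithms.
Our algorithm is a block version of these procedures with a general steering rule.

For dense vectors, separable losses and $m$ proportional to $n$, Montanari and Zhou~\cite{mz} described the reach of message passing by a stochastic control problem, and gave a conjectural formula for the global optimum.
Huang, Sellke and Sun~\cite{hss} characterized the threshold of Lipschitz algorithms in that setting.
The idea of describing algorithms by stochastic control comes from this line of work.
Our enlargement of the feasible set is analogous to the concave hull in the continuous random energy model, where the hull determines the optimum~\cite{bk} and the original covariance determines the algorithmic threshold~\cite{am}.

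Lower bounds for matrix--vector algorithms are known for eigenvector computation and linear regression~\cite{ser,bhsw}.
Sharp bounds for estimation by a bounded number of first-order steps appear in~\cite{cmw}.
Our lower bound starts from the Gaussian conditioning technique of~\cite{bolt,bm}.

\section{Control representation for constrained sparse optimization}\label{sec:control}
\subsection{Main idea}

The inner products of $n/k$ independent columns with a unit vector $w$ roughly fill the interval $[-\gamma,\gamma]$.
After computing $A^\top w$, we can therefore place a block $x_B$ of coefficients so that $Ax$ moves by up to $\gamma\|x_B\|_1$ along $w$.
The unobserved components of the chosen columns add Gaussian noise of size $\|x_B\|$.
This motivates the following definitions.

Let $Z$ be a Brownian motion in $\R^m$, scaled so that $Z(1)$ has the law of $\xi$.
For a finitely supported measure $\mu=\sum_ia_i\delta_{t_i}$ on $[0,\infty)$ and $Q\ge0$, put
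\[
V(\mu,Q):=\inf\ \E\,\ell\Big(Z(Q)+\sum_iu_i\Big).
\]
The infimum is over controls $u_i$ that depend only on $Z|_{[0,t_i]}$ and satisfy $\|u_i\|\le a_i$.
Splitting an atom into several atoms at the same time does not change $V$.

A \emph{schedule} is an ordered partition $B=(B_0,\dots,B_T)$ of $[n]$, with empty blocks allowed.
Given $x$, let $q_d=\|x_{B_0\cup\dots\cup B_d}\|^2$ and define
\begin{align*}
\mu_{x,B}&:=\gamma\sum_{d=1}^T\|x_{B_d}\|_1\,\delta_{q_{d-1}},& V_T(x)&:=\min_BV(\mu_{x,B},\|x\|^2),\\
\mu_x&:=\gamma\sum_{j=1}^n|x_{(j)}|\,\delta_{\knorm{x}_{j,2}^2},& V_\infty(x)&:=V(\mu_x,\|x\|^2).
\end{align*}
The values $V_T(x)$ and $V_\infty(x)$ depend only on the sorted magnitudes of the entries of $x$.
For a set $X$, we write $V_T(X)$ and $V_\infty(X)$ for the infima over $X$.

The first lemma says that later and larger controls are better, and that $V$ is stable under perturbations.

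\begin{lemma}\label{lem:compare}
Let $\alpha,\theta\ge0$. If $\mu[q+\theta,\infty)\le\mu'[q,\infty)+\alpha$ for all real $q$, then
\[
V(\mu',Q')\le V(\mu,Q)+\alpha+2\sqrt\theta+\sqrt{|Q-Q'|}.
\]
\end{lemma}
\begin{proof}
Delete the latest $\alpha$ units of mass of $\mu$, or all of it if there is less.
This raises the value by at most $\alpha$, and the hypothesis now holds with $\alpha=0$.
By matching masses from the right and splitting atoms, we assign each atom of $\mu$ at a time $t$ to its own equal mass of $\mu'$ at a time $t'\ge t-\theta$.

The process $Z'(q)=Z(q+\theta)-Z(\theta)$ is a Brownian motion independent of $Z|_{[0,\theta]}$.
A control for $Z$ at time $t$ is a function of $Z|_{[0,\theta]}$ and $Z'|_{[0,t']}$.
Moreover,
\[
\E\|Z'(Q')-Z(Q)\|\le\sqrt\theta+\sqrt{\theta+|Q-Q'|}.
\]
Use the same controls for $Z'$, and fix a realization of $Z|_{[0,\theta]}$ for which the expected loss is at most its average.
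\end{proof}

The value can be computed by dynamic programming.
Given $a_d,\sigma_d\ge0$ for $0\le d\le T$, define the $1$-Lipschitz functions
\begin{equation}\label{eq:dp}
U_{T+1}:=\ell,\qquad U_d(y):=\min_{\|u\|\le a_d}\E\,U_{d+1}(y+u+\sigma_d\xi).
\end{equation}
Minimizers in \eqref{eq:dp} are always chosen measurably in $y$.

\begin{lemma}\label{lem:dp}
Let $q_d=\sum_{e\le d}\sigma_e^2$, with $q_{-1}=0$ and $q_T\le1$.
Then $V(\sum_da_d\delta_{q_{d-1}},q_T)=U_0(0)$.
Further, let $(\mathcal G_d)$ be a filtration.
Suppose that $u_d$ is $\mathcal G_d$-measurable with $\|u_d\|\le a_d$, and that $X_d$ is $\mathcal G_{d+1}$-measurable, independent of $\mathcal G_d$ and distributed as $\sigma_d\xi$.
Then for $\eta>0$,
\[
\Prob\Big(\ell\Big(\sum_d(u_d+X_d)\Big)\le U_0(0)-\eta\Big)\le e^{-m\eta^2/2}.
\]
\end{lemma}
\begin{proof}
Let $y_d=\sum_{e\le d}(u_e+X_e)$ and $y_{-1}=0$.
Then $\E[U_{d+1}(y_d)\mid\mathcal G_d]\ge U_d(y_{d-1})$, with equality for the minimizing control.
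Applied to Brownian increments, this proves the first claim.
It also shows that $\ell(y_T)-U_0(0)$ is at least the sum of the martingale differences $U_{d+1}(y_d)-\E[U_{d+1}(y_d)\mid\mathcal G_d]$.
By (G1), their conditional moment generating functions are at most $e^{t^2\sigma_d^2/(2m)}$.
The Chernoff bound gives the second claim.
\end{proof}

The next proposition is the source of the convergence rate.

\begin{proposition}\label{prop:rate}
For every $x\in\Sigma$ and $T\ge0$,
\[
V_\infty(x)\le V_T(x)\le V_\infty(x)+\frac{\gamma\sqrt k}{T+1}+\gamma.
\]
\end{proposition}
\begin{proof}
Fix a schedule $B$ and $0<q\le\|x\|^2$.
Let $d$ be the first index with $q_d\ge q$, and let $S=B_0\cup\dots\cup B_d$.
Let $j\ge0$ be the largest integer with $\knorm{x}_{j,2}^2<q$, and let $S'$ be the positions of $x_{(1)},\dots,x_{(j)}$.
Then
\begin{equation}\label{eq:tails}
\mu_x[q,\infty)-\mu_{x,B}[q,\infty)=\gamma\big(\|x_S\|_1-\|x_{S'}\|_1\big).
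\end{equation}
For $q\le0$ the left side is $\gamma\|x_{B_0}\|_1$, and for $q>\|x\|^2$ it is zero.
Put $\tau=|x_{(j+1)}|>0$.
Since $\|x_{S'}\|<\|x_S\|$,
\[
\tau\|x_{S'\setminus S}\|_1\le\|x_{S'\setminus S}\|^2\le\|x_{S\setminus S'}\|^2\le\tau\|x_{S\setminus S'}\|_1.
\]
So \eqref{eq:tails} is nonnegative, and Lemma~\ref{lem:compare} gives the first inequality.

For the second, cut the sorted entries into $T+1$ consecutive blocks, each of $\ell_1$-norm at most $\|x\|_1/(T+1)+\|x\|_\infty\le\sqrt k/(T+1)+1$.
Now $S'\supseteq S\setminus B_d$, so \eqref{eq:tails} is at most $\gamma\|x_{B_d}\|_1$.
Apply Lemma~\ref{lem:compare} again.
\end{proof}

\subsection{Block steering algorithm}

Algorithm~\ref{alg} fixes the values of the nonzero entries in advance, and uses the data only to decide where to put them.
Its output is a permutation of its input, so it is feasible whenever the input is.

\begin{algorithm}[ht]
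\caption{Block steering}\label{alg}
\begin{algorithmic}
\STATE Input: $z\in\Sigma$ supported on $[k]$, and a schedule $B$ attaining $V_T(z)$.
\STATE Define $U_d$ by \eqref{eq:dp} with $\sigma_d=\|z_{B_d}\|$, $a_0=0$ and $a_d=\gamma\|z_{B_d}\|_1$ for $d\ge1$.
\STATE Fix disjoint sections $S_1,\dots,S_k\subseteq[n]$ of size $\lfloor n/k\rfloor$, and set $x=0$.
\STATE For each $j\in B_0\cap[k]$, set $x_i=z_j$ for the first $i\in S_j$.
\FOR{$d=1,\dots,T$}
\STATE Write the minimizer in \eqref{eq:dp} at $y=Ax$ as $\kappa_da_dw_d$, with $\kappa_d\in[0,1]$, $\|w_d\|=1$.
\STATE For each $j\in B_d\cap[k]$, find the $i\in S_j$ for which $(A^\top w_d)_i$ is nearest to $\kappa_d\gamma\sign(z_j)$, and set $x_i=z_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} is a $T$-round method with budget $2T$ whose output satisfies $\E|\ell(Ax)-V_T(z)|\to0$, uniformly in $T$, $z$ and $\ell$.
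\end{thm}

We prove a more general statement, which will also be used for the global optimum.
For $j\in[k]$ and $0\le d\le T$, take weights $c_{jd}\in\R$ with $\sum_{j,d}c_{jd}^2\le1$ and exponents $p_{jd}\in[0,1]$.
Let $\mathcal P_{jd}$ be a pool of $\lfloor(n/k)^{p_{jd}}\rfloor$ copies of $\xi$, with all copies in all pools independent.
Define $U_d$ by \eqref{eq:dp} with
\begin{equation}\label{eq:pools}
\sigma_d^2=\sum_jc_{jd}^2,\qquad a_0=0,\qquad a_d=\gamma\sum_j|c_{jd}|\sqrt{p_{jd}}\quad(d\ge1).
\end{equation}
We select $\xi_{jd}\in\mathcal P_{jd}$ round by round, and write $y_d=\sum_{e\le d}\sum_jc_{je}\xi_{je}$.
For $d=0$, take the first element of each pool.
For $d\ge1$, write the minimizer in \eqref{eq:dp} at $y_{d-1}$ as $u_d=\kappa_da_dw_d$.
Then take the element whose inner product with $w_d$ is nearest to $\kappa_d\gamma\sqrt{p_{jd}}\sign(c_{jd})$.

\begin{lemma}\label{lem:steer}
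Uniformly in $T$, $\ell$, the weights and the exponents,
\[
\E|\ell(y_T)-U_0(0)|\le m^{-1/2}+o(\gamma)\sum_{j,d}|c_{jd}|.
\]
\end{lemma}
\begin{proof}
Let $L=\gamma\sqrt m=\sqrt{2\log(n/k)}\to\infty$.
Consider $\lfloor(n/k)^p\rfloor$ independent standard normal variables and a target $\tau$ with $|\tau|\le\sqrt pL$.
We claim that the expected distance from $\tau$ to the nearest variable is $o(L)$, uniformly in $p\in[0,1]$ and $\tau$.

Fix $\eta>0$, and assume $\tau\ge0$ by symmetry.
If $\tau\le\eta L$, the first variable is at expected distance at most $1+\eta L$.
Otherwise, for large $L$, the interval $[\tau-\eta L,\tau-\eta L+1]$ has probability at least
\[
(2\pi)^{-1/2}e^{-(\tau-\eta L/2)^2/2}\ge(2\pi)^{-1/2}(n/k)^{-p+\eta^2/2}.
\]
It therefore contains one of the variables with probability $1-o(1)$.
If it does not, the distance is at most $L$ plus the magnitude of the first variable.
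The expected distance is thus at most $\eta L+o(L)$, which proves the claim.

The pools of round $d\ge1$ are independent of the earlier rounds, and the selection looks only at components along $w_d$.
Replace the component of each $\xi_{jd}$ along $w_d$ by a fresh $N(0,1/m)$ variable.
Given the earlier rounds, the resulting vectors are independent copies of $\xi$, so their weighted sum $X_d$ has the law of $\sigma_d\xi$.
By the claim and $m^{-1/2}=o(\gamma)$,
\[
\E\|y_d-(y_{d-1}+u_d+X_d)\|\le o(\gamma)\sum_j|c_{jd}|.
\]
For $d=0$, this holds with $X_0=y_0$ and $y_{-1}=u_0=0$.

Up to these errors, $\ell(y_T)-U_0(0)$ is the sum of the terms $U_{d+1}(y_{d-1}+u_d+X_d)-U_d(y_{d-1})$.
They are martingale differences, and by (G1) their variances sum to at most $1/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $j\in B_d\cap[k]$, take $c_{jd}=z_j$ and $p_{jd}=1$, and let $\mathcal P_{jd}$ be the columns in $S_j$.
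Set all other weights and exponents to zero.
Then $U_0(0)=V_T(z)$ and $\sum|c_{jd}|\le\sqrt k=O(1/\gamma)$, so Lemma~\ref{lem:steer} gives the result.
\end{proof}

\subsection{Optimality among first-order methods}

A general method may use dense iterates, momentum and changes of support, and may compute without limit between products.
The next theorem shows that none of this helps.

\begin{thm}\label{thm:lower}
Under Assumption~\ref{ass}, for every $\eps>0$ there is $c=c(\eps,R)>0$ such that the following holds for all large $m$.
For every $T$ and every $T$-round method with budget $cm$ whose output $x$ lies in $\Sigma$,
\[
\Prob\big(\ell(Ax)\ge V_T(x)-\eps\big)\ge1-e^{-cm}.
\]
\end{thm}

The proof is in Appendix~\ref{app:lower}.
It extracts a schedule from the run of the method.
Once a coordinate has become large, it belongs to a known set of $O(k)$ coordinates, and later backward products cannot produce a drift from so small a set.
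Each coordinate can therefore be used for steering only once.

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the best objective value that a $T$-round method with budget $o(m)$ can reach in \eqref{eq:problem} is $V_T(C_k)+\oP$, for any $T=o(m)$.
We call this the \emph{$T$-round value} of the problem.

\section{Global optimal value and the price of a constraint}\label{sec:global}

We write $z\succeq x$ if
\[
\|z\|=\|x\|\quad\text{and}\quad\knorm{z}_{j,2}\ge\knorm{x}_{j,2}\quad\text{for all }j\in[n].
\]
That is, $z$ has the same norm as $x$, and its DC penalty $\|z\|^2-\knorm{z}_{j,2}^2$ is at most that of $x$ at every sparsity level $j$.
In particular, $z$ is $k$-sparse whenever $x$ is.
In classical terms, $(z_i^2)$ majorizes $(x_i^2)$.
Put
\[
M(x):=\min_P\ell(APx),\qquad\widehat V(x):=\inf_{z\succeq x}V_\infty(z),
\]
where $P$ ranges over the permutation matrices.

\begin{thm}\label{thm:global}
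Under Assumption~\ref{ass}, $\ \sup_{x\in\Sigma}|M(x)-\widehat V(x)|\to0$ in probability.
\end{thm}

The proof is in Appendix~\ref{app:global}.
To show that good solutions exist, we run the steering rule on an artificial dictionary whose columns are sums of smaller pieces.
We then show that independent columns do at least as well.
The converse uses Gaussian isoperimetry to turn every solution into a control.

Define the enlarged feasible set and the \emph{price} of the constraint by
\[
\widehat C_k:=\{z:z\succeq x\text{ for some }x\in C_k\},\qquad\Delta:=V_\infty(C_k)-V_\infty(\widehat C_k)\ge0.
\]

\begin{corollary}\label{cor:price}
Under Assumption~\ref{ass}, the following statements hold.
\begin{enumerate}[{(}a{)}]
\item $\OPT=V_\infty(\widehat C_k)+\oP$.
\item For every $T$, Algorithm~\ref{alg} with a suitable input returns a feasible $x$ with
\[
\ell(Ax)-\OPT\le\Delta+\frac{\sqrt R}{T+1}+\oP.
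\]
\item For every $\eps>0$ there is $c>0$ such that each method with budget $cm$ and feasible output $x$ satisfies $\ell(Ax)-\OPT\ge\Delta-\eps$ w.h.p.
\item If $(|z_1|,\dots,|z_n|)\in C$ for every $z\in\widehat C_k$, then $\Delta=0$ for every loss.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $C$ is permutation-invariant, $\OPT=\inf_{x\in C_k}M(x)$, so Theorem~\ref{thm:global} gives (a).
For (b), choose $z\in C_k$ with $V_T(z)\le V_T(C_k)+1/m$, and use (a), Theorem~\ref{thm:upper} and Proposition~\ref{prop:rate}.
Part (c) follows from (a), Theorem~\ref{thm:lower} and $V_T\ge V_\infty$.
Part (d) holds because $V_\infty$ does not depend on signs.
\end{proof}

The condition in (d) is preserved under intersections.
It holds for Euclidean balls and spheres centered at the origin, for the nonnegative orthant, and for sublevel sets of the DC penalties.
It also holds for $\ell_p$-balls with $p\le2$, because $t\mapsto t^{p/2}$ is concave and so $z\succeq x$ implies $\|z\|_p\le\|x\|_p$~\cite{moa}.
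When $C$ is an intersection of such sets, $O(1+\sqrt R/\eps)$ products suffice w.h.p.\ for an $\eps$-global minimizer of every loss allowed by Assumption~\ref{ass}.

\section{Results for quadratic objectives}\label{sec:examples}

We now take $\ell(y)=\pm\|y-b\|$ with $\|b\|\le1$.
All values are reported for the square $\|Ax-b\|^2$, as limits in probability.

For $x$ of bounded norm and a schedule $B$, let $\sigma_d=\|x_{B_d}\|$.
Define $R_d$ by $\gamma\|x_{B_d}\|_1=\sqrt{R_d}\,\sigma_d$, with $R_d=0$ if $\sigma_d=0$.
If $x$ is $k$-sparse, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:budget}
\sum_{d=0}^TR_d\le\gamma^2k=R+o(1).
\end{equation}
Conversely, fix $T$ and numbers $\sigma_d,R_d\ge0$ with $\sum R_d\le R$.
The corresponding $\ell_2$- and $\ell_1$-norms are attained in the limit by a nonnegative $k$-sparse vector whose $d$-th block has $kR_d/R+o(k)$ equal entries.

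\begin{lemma}\label{lem:radial}
For $\ell(y)=\pm\|y-b\|$, define
\begin{equation}\label{eq:radial}
r_0^2=\|b\|^2+\sigma_0^2,\qquad r_d^2=\big(r_{d-1}\mp\sqrt{R_d}\,\sigma_d\big)_+^2+\sigma_d^2\quad(d\ge1).
\end{equation}
Then $V(\mu_{x,B},\|x\|^2)=\pm r_T+o(1)$, uniformly in $T$, $B$ and $k$-sparse $x$ of bounded norm.
\end{lemma}
\begin{proof}
The variable $\|y+\sigma\xi\|$ has second moment $\|y\|^2+\sigma^2$ and, by (G1), variance at most $\sigma^2/m$.
Its expected distance from $(\|y\|^2+\sigma^2)^{1/2}$ is therefore at most $2\sigma/\sqrt m$.
Each map $r_{d-1}\mapsto r_d$ is nondecreasing and $1$-Lipschitz.
Backward induction in \eqref{eq:dp} now gives the claim, with error at most $2\sum_d\sigma_d/\sqrt m\le2\|x\|\sqrt{k/m}$.
\end{proof}

Since $\|y+\sigma\xi\|$ is stochastically increasing in $\|y\|$, each $U_d$ is a monotone function of $\|y-b\|$.
So in Algorithm~\ref{alg} we may take $w_d$ parallel to $Ax-b$, and move as close to $b$, or as far from it, as allowed.
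Each round then uses one gradient of $\|Ax-b\|^2$ and $O(mn)$ operations.

\subsection{Sparse principal component analysis}

For $\lambda>0$ and $T\ge1$, let
\[
I(\lambda):=\lambda-1-\log\lambda,\qquad I_T(\lambda):=\lambda-1-T\big(1-\lambda^{-1/T}\big).
\]
Both functions decrease from $\infty$ to $0$ on $(0,1]$ and increase to $\infty$ on $[1,\infty)$.
Let $\lambda^-<1<\lambda^+$ be the roots of $I=R$, and let $\lambda_T^-<1<\lambda_T^+$ be the roots of $I_T=R$.
The numbers $\lambda^\pm$ are those suggested by the usual union bound for restricted isometry constants (compare~\cite{bct}).

\begin{proposition}\label{prop:pca}
Consider maximizing $(+)$ or minimizing $(-)$ the function $\|Ax\|^2$ over $k$-sparse unit vectors.
For fixed $T\ge1$, the $T$-round value is $\lambda_T^\pm$.
The global optimum is $\lambda^\pm$, and
\[
|\lambda^\pm-\lambda_T^\pm|\sim\frac{\lambda^\pm(\log\lambda^\pm)^2}{2|\lambda^\pm-1|}\cdot\frac1T\qquad(T\to\infty).
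\]
By homogeneity, the case $(+)$ is Example~\ref{ex:pca}.
\end{proposition}
\begin{proof}
Here $r_0^2=q_0$, and we put $\nu_0=1$.
Consider maximization.
If $r_{d-1}^2\le\nu_{d-1}q_{d-1}$, then
\[
r_d^2\le\big(\sqrt{\nu_{d-1}}\sqrt{q_{d-1}}+\sqrt{R_d}\,\sigma_d\big)^2+\sigma_d^2\le\nu_dq_d,
\]
where $\nu_d$ is the larger eigenvalue of this quadratic form in $(\sqrt{q_{d-1}},\sigma_d)$.
For minimization, reverse the inequalities, change the sign in the bracket and take the smaller eigenvalue.
If that bracket is negative, first lower $R_d$ until it vanishes, which preserves \eqref{eq:budget}.
In both cases the eigenvector is positive when $R_d>0$, so suitable $\sigma_d$ attain the bounds.

The characteristic equation is $R_d=(\nu_d-\nu_{d-1})(1-1/\nu_d)$.
Summing it and using the arithmetic--geometric mean inequality, we get
\[
\sum_{d=1}^TR_d=\nu_T-1-T+\sum_{d=1}^T\frac{\nu_{d-1}}{\nu_d}\ge I_T(\nu_T),
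\]
with equality for $\nu_d=(\lambda_T^\pm)^{d/T}$.
Together with \eqref{eq:budget}, this gives the $T$-round values.
The sphere has price zero, so by Corollary~\ref{cor:price} the global optimum is $\lim_T\lambda_T^\pm=\lambda^\pm$.
The last claim follows from $I_T(\lambda)=I(\lambda)+(\log\lambda)^2/(2T)+O(T^{-2})$.
\end{proof}

The same loss shows that the range $p\le2$ in Section~\ref{sec:global} cannot be extended.
Call a vector \emph{flat} if it has $k$ entries equal to $\pm k^{-1/2}$ and no other nonzero entries.
Every $k$-sparse unit vector $z$ satisfies $z\succeq x$ for every flat $x$.

\begin{proposition}\label{prop:lp}
Let $2<p\le\infty$ and $C=\{x:\|x\|\le1,\ \|x\|_p\le k^{1/p-1/2}\}$.
The maximum of $\|Ax\|^2$ over $C_k$ tends to $\lambda^+$.
However, there are $\eps,c>0$ such that each method with budget $cm$ and feasible output $x$ has $\|Ax\|^2\le\lambda^+-\eps$ w.h.p.
\end{proposition}
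\begin{proof}
The set $C_k$ contains the flat vectors, so the first claim follows from Corollary~\ref{cor:price}(a) and Proposition~\ref{prop:pca}.

For a flat vector, $\sqrt{R_d}\,\sigma_d=\beta\sigma_d^2$ with $\beta=\gamma\sqrt k$.
The function $r(t)=((r_{d-1}+\beta t)^2+t)^{1/2}$ runs from $r_{d-1}$ to $r_d$ on $[0,\sigma_d^2]$, and satisfies $(r^2)'\le1+2\beta r$.
Hence $\int_0^{r_T}2s\,ds/(1+2\beta s)\le\sum_d\sigma_d^2=1$ for every schedule.
Evaluating the integral gives $r_T^2\le\nu+o(1)$, where $w>0$ and $\nu$ are defined by
\[
R=\tfrac12\big(w-\log(1+w)\big),\qquad\nu=w^2/(4R).
\]
Regard $R$ and $\nu$ as functions of $w$.
Then $\nu=1+2w/3+O(w^2)$ as $w\to0$, and direct differentiation gives
\[
\frac d{dw}\big(R-I(\nu)\big)=\frac{(w-2(\nu-1))^2}{2w(1+w)}.
\]
This is nonnegative, and positive for small $w$.
So $I(\nu)<R$, and therefore $\nu<\lambda^+$.

Now let $x\in C_k$ be the output of a method.
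H\"older's inequality gives $\|x\|_1/\sqrt k\ge\|x\|^a$, where $a=2(p-1)/(p-2)$, with $a=2$ for $p=\infty$.
A flat vector $x'$ that agrees in sign with $x$ on its support thus satisfies $\|x-x'\|^2\le2-2\|x\|^a$.
The method could have returned $x'$, and $x-x'$ is $k$-sparse.
Fix $\eta>0$ and let $c$ be small.
By Theorem~\ref{thm:lower} and Proposition~\ref{prop:pca}, w.h.p.
\[
\|Ax\|\le\min\Big\{\sqrt{\lambda^+}\,\|x\|,\ \sqrt\nu+\sqrt{\lambda^+(2-2\|x\|^a)}\Big\}+\eta.
\]
The maximum of the minimum over $\|x\|\in[0,1]$ is less than $\sqrt{\lambda^+}$, so a small $\eta$ finishes the proof.
\end{proof}

Proposition~\ref{prop:pca} also lets us treat the unbounded sets of Examples~\ref{ex:port} and~\ref{ex:ls}.
W.h.p., every $k$-sparse $x$ with $\|x\|>\rho$ has $\|Ax-b\|\ge\rho\sqrt{\lambda^-}/2-1$.
For a large constant $\rho$, such points are worse than all values stated below.
We may therefore intersect $C$ with the ball of radius $\rho$.

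\subsection{Sparse portfolio selection}

Let $\psi(t):=\int_0^t2s\,ds/(1+s)^2=2\log(1+t)-2t/(1+t)$, and let $\zeta>0$ solve $\psi(\zeta)=R$.

\begin{proposition}\label{prop:port}
The global optimum of Example~\ref{ex:port} is $\lambda^-$.
For every $\eps>0$, Algorithm~\ref{alg} with a bounded number of rounds reaches $R/\zeta^2+\eps$ w.h.p., and each method with budget $o(m)$ stays above $R/\zeta^2-\eps$ w.h.p.
Moreover, $R/\zeta^2>\lambda^-$ for every $R>0$.
\end{proposition}
\begin{proof}
Every feasible point has norm at least one, and some flat vector is feasible.
So Corollary~\ref{cor:price}(a) and Proposition~\ref{prop:pca} give the global optimum.

Put $s_d=\sum_{e\le d}\sqrt{R_e}\,\sigma_e$, $r_{-1}=\zeta_{-1}=0$ and $\zeta_d^2=\zeta_{d-1}^2+(1+\zeta_{d-1})^2R_d$.
If $s_{d-1}\le\zeta_{d-1}r_{d-1}$, then the Cauchy--Schwarz inequality gives
\[
s_d\le\zeta_{d-1}\big(r_{d-1}-\sqrt{R_d}\,\sigma_d\big)_++(1+\zeta_{d-1})\sqrt{R_d}\,\sigma_d\le\zeta_dr_d.
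\]
Suitable $\sigma_d$ give equality at every step.
Since $R_d\ge\psi(\zeta_d)-\psi(\zeta_{d-1})$, inequality \eqref{eq:budget} implies $\zeta_T\le\zeta+o(1)$.
Also $s_T=\gamma\|x\|_1\ge\gamma\sqrt k$.
Hence $r_T^2\ge R/\zeta^2-o(1)$ for every schedule, and Theorem~\ref{thm:lower} gives the lower bound.

Conversely, fix $0<\zeta'<\zeta$ and take $\zeta_d=\zeta'(d+1)/(T+1)$.
Then $\sum R_d\to\psi(\zeta')<R$ as $T\to\infty$.
For a large fixed $T$, we obtain a nonnegative feasible vector with $r_T^2\to R/\zeta'^2$, and Theorem~\ref{thm:upper} applies.

Finally, regard $\nu=\psi(\zeta)/\zeta^2$ as a function of $\zeta$.
Then $\nu=1-4\zeta/3+O(\zeta^2)$ as $\zeta\to0$, and
\[
\frac d{d\zeta}\big(\psi(\zeta)-I(\nu)\big)=\frac2{\zeta\nu}\Big(\nu-\frac1{1+\zeta}\Big)^2.
\]
As before, $I(\nu)<R$, and so $\nu>\lambda^-$.
\end{proof}

As $R\to\infty$, we have $\zeta^2\sim e^{R+2}$ and $\lambda^-\sim e^{-R-1}$.
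The ratio of the two values then grows like $R/e$.

\subsection{Sparse nonnegative least squares}

\begin{proposition}\label{prop:ls}
For fixed $T\ge1$, the $T$-round value of Example~\ref{ex:ls} is $(1+R/T)^{-T}$.
The global optimum is $e^{-R}$, and the difference is asymptotic to $e^{-R}R^2/(2T)$ as $T\to\infty$.
\end{proposition}
\begin{proof}
By the Cauchy--Schwarz inequality,
\[
r_{d-1}\le\big(r_{d-1}-\sqrt{R_d}\,\sigma_d\big)_++\sqrt{R_d}\,\sigma_d\le\sqrt{1+R_d}\;r_d,
\]
with equality for $\sigma_d=r_{d-1}\sqrt{R_d}/(1+R_d)$.
Also $r_0\ge1$, with equality for $\sigma_0=0$.
So the least value of $r_T^2$ is $\prod_{d=1}^T(1+R_d)^{-1}$.
Under \eqref{eq:budget}, this is minimized in the limit by $R_1=\dots=R_T=R/T$.

The computation is the same for $\R^n$ and for the nonnegative orthant, and both sets have price zero.
Their global optimum is therefore $\lim_T(1+R/T)^{-T}=e^{-R}$.
The set in Example~\ref{ex:ls} lies between them, so it has the same values.
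\end{proof}

Propositions~\ref{prop:pca} and~\ref{prop:ls} answer the question of~\cite{ttg} for these two Gaussian models.
The optimality gap can be driven to zero at the rate $1/T$.
No first-order method, accelerated or not, satisfies an $O(1/T^2)$ bound with a constant independent of the dimensions.

\section{Conclusions}

For Gaussian data in the regime of Assumption~\ref{ass}, one control problem gives both the global optimum of constrained sparse optimization and the best value after any number of rounds, up to a small multiple of $m$.
The top-$(j,2)$ norms, introduced in~\cite{ttg} to make each iteration cheap, also determine how far the iterations can go.
If the feasible set is closed under their order, the global optimum is approached at the rate $O(1/T)$ for every Lipschitz loss.
In general the gap tends to $\Delta$, and reducing it by any fixed amount takes $\Omega(m)$ products.

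Our results do not cover correlated columns, or a loss that depends on $A$ through a planted signal.
The lower bound counts products, so it does not exclude a polynomial-time algorithm that reads the whole matrix.
It also remains open whether PDCA itself, with suitable continuation in its sparsity level and penalty parameter, attains $V_\infty$.

\appendix
\section{Proofs of Theorems}
\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Normal form.}
It suffices to treat methods in which the order of the two kinds of products is fixed in advance.
Indeed, if $T\le4(\sqrt R+1)/\eps$, add dummy queries so that there are exactly $T$ backward products and each of the $T+1$ runs of forward products is as long as the budget.
This multiplies the budget by a constant.
For larger $T$, add dummy queries so that the two kinds alternate, which doubles the budget.
The number of rounds may then grow to some $T'$, but Proposition~\ref{prop:rate} gives $V_{T'}\ge V_\infty\ge V_T-\eps/2$ on $\Sigma$ for large $m$.

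Fix the random seed, and append the output $x$ as a last forward query.
Let $v_1,\dots,v_N$ be the forward queries and $w_1,\dots,w_T$ the backward ones.
After renaming $c$, we have $N,T\le cm$.
Let $t(i)$ be the number of backward queries made before $v_i$.

We may assume that each of the two families is orthonormal.
To arrange this, replace each query by its normalized component orthogonal to the earlier queries of its kind, or by any such unit vector if that component vanishes.
The original answers can still be computed.
Thus $x=\sum_if_iv_i$ for a random $f\in\R^N$ with $\|f\|=\|x\|\le1$.

\paragraph{Gaussian representation.}
Just before a given query, let $P_V$ and $P_W$ be the projections onto the spans of the earlier forward and backward queries.
The answers so far determine $AP_V$ and $P_WA$.
Conditionally on them, $P_W^\perp AP_V^\perp$ has the law of $P_W^\perp A'P_V^\perp$ for an independent copy $A'$ of $A$.
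This follows by induction on the number of queries, since orthogonal components of a Gaussian matrix are independent.
Define
\[
\xi_i:=P_W^\perp Av_i+P_W\xi_i',\qquad g_s:=P_V^\perp A^\top w_s+P_Vg_s',
\]
where $\xi_i'\in\R^m$ and $g_s'\in\R^n$ are fresh vectors with independent $N(0,1/m)$ entries.
Then each $\xi_i$ and each $g_s$ has independent $N(0,1/m)$ entries and is independent of everything before it.

For $s\le t(i)$ we have $\langle w_s,Av_i\rangle=\langle g_s,v_i\rangle$.
Therefore
\[
Av_i=\xi_i+\sum_{s=1}^T\big(\langle g_s,v_i\rangle-E_{si}\big)w_s,\qquad
E_{si}:=\begin{cases}\langle w_s,\xi_i\rangle&(s\le t(i)),\\ \langle g_s,v_i\rangle&(s>t(i)).\end{cases}
\]
Each entry of $E$ is a coordinate of a fresh Gaussian vector in an orthonormal family chosen before that vector.
So the entries of $E$ are independent $N(0,1/m)$ variables.
Let $\Xi$ and $W$ have the columns $\xi_i$ and $w_s$, and let $G$ have the rows $g_s^\top$.
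Then
\begin{equation}\label{eq:rep}
Ax=\Xi f+WGx-WEf.
\end{equation}

\paragraph{Checkpoints.}
We will choose $\theta\in(0,1)$, then $\eta\in(0,\theta)$, and then $c$.
Fix an $\eta$-net of the unit ball of $\R^N$.
For a point $\bar f$ of this net, put
\[
Q_t:=\sum_{i:\,t(i)\le t}\bar f_i^2,\qquad\bar x^t:=\sum_{i:\,t(i)\le t}\bar f_iv_i.
\]
Let $t_0=0$.
While $t_{d-1}<T$, let $t_d$ be the first $t>t_{d-1}$ such that $Q_t\ge Q_{t_{d-1}}+\theta$ or $t=T$.
The sequence ends with $t_D=T$, and
\begin{equation}\label{eq:check}
D\le\min\{T,1+1/\theta\},\qquad Q_{t_d-1}\le Q_{t_{d-1}}+\theta\quad(1\le d\le D).
\end{equation}
For $d<D$, let $H_d=\{j:|\bar x^{t_d}_j|>\theta/\sqrt k\}$, and let $H_D=[n]$.
For fixed $\bar f$, the checkpoints $t_d$ are deterministic.
For $d<D$, the set $H_d$ has at most $k/\theta^2$ elements and is determined before any $g_s$ with $s>t_d$.

\begin{lemma}\label{lem:events}
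If $c=c(\theta,\eta,R)>0$ is small enough and $m$ is large, then the following statements all hold with probability at least $1-e^{-cm}$.
\begin{enumerate}[{(}i{)}]
\item $\|E\|\le\eta$ and $\|\Xi\|\le2$.
\item $\|Gz\|\le\gamma\|z\|_1+\eta$ for every $z\in\Sigma$.
\item For every $\bar f$ and $d<D$, the submatrix of $G$ with rows $s>t_d$ and columns in $H_d$ has norm at most $\eta$.
\item For every $\bar f$, and all $\bar\alpha_d$ $(1\le d\le D)$ in fixed $\eta$-nets of the balls of radius $\sqrt R+2$ in $\R^{t_d}$,
\[
\ell\Big(\Xi\bar f+\sum_{d=1}^D\sum_{s\le t_d}\bar\alpha_{ds}w_s\Big)\ge V(\bar\mu,Q_T)-\eta,
\qquad\bar\mu:=\sum_{d=1}^D\|\bar\alpha_d\|\,\delta_{Q_{t_d-1}}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We take a union bound over $e^{O(N+T+1)}$ events, each of probability $e^{-\Omega(m)}$.
The implied constants depend only on $\theta$, $\eta$ and $R$, so this suffices for small $c$.

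Statement (i) follows from (G1) and (G3).
So does (iii), after conditioning on $H_d$, because $k=o(m)$.

For (ii), fix a unit vector $p\in\R^T$.
The entries of $G^\top p$ are independent $N(0,1/m)$ variables.
A standard normal $X$ satisfies $\E(|X|-L)_+^2\le e^{-L^2/2}$ for $L\ge0$.
With $L=\gamma\sqrt m$, this gives
\[
\E\dist\big(G^\top p,[-\gamma,\gamma]^n\big)^2\le k/m\to0.
\]
By (G1), this distance is at most $\eta/4$ except with probability $e^{-\Omega(m)}$.
In that case $\langle p,Gz\rangle\le\gamma\|z\|_1+\eta/4$ for all $z\in\Sigma$.
Letting $p$ range over an $\eta'$-net of the sphere gives $\|Gz\|\le(\gamma\|z\|_1+\eta/4)/(1-\eta')$.
Since $\gamma\|z\|_1\le\sqrt R+1$, this implies (ii) for small $\eta'=\eta'(\eta,R)$.

For (iv), fix $\bar f$ and the $\bar\alpha_d$.
Apply Lemma~\ref{lem:dp} with stages $t=0,\dots,T$, where $\mathcal G_t$ is the history up to and including the $t$-th backward product.
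The noise of stage $t$ is $\sum_{t(i)=t}\bar f_i\xi_i$.
The control of stage $t_d$ is $\sum_{s\le t_d}\bar\alpha_{ds}w_s$, which is $\mathcal G_{t_d}$-measurable and has norm $\|\bar\alpha_d\|$.
All other controls are zero.
\end{proof}

\paragraph{Extracting a schedule.}
Assume (i)--(iv), and choose $\bar f$ with $\|f-\bar f\|\le\eta$.
Define $B_d=H_d\setminus(H_0\cup\dots\cup H_{d-1})$ for $0\le d\le D$, and let $q_d=\|x_{B_0\cup\dots\cup B_d}\|^2$.
Since $D\le T$, we have $V_T(x)\le V(\mu_{x,B},\|x\|^2)$.

Let $\alpha_d$ consist of the first $t_d$ entries of $Gx_{B_d}$, so that $\alpha_0$ is empty.
For $d<D$, the remaining entries have norm at most $\eta$ by (iii), and for $d=D$ there are none.
By (ii), there is a net point $\bar\alpha_d$ with
\begin{equation}\label{eq:mass}
\|\bar\alpha_d-\alpha_d\|\le\eta,\qquad\|\bar\alpha_d\|\le\gamma\|x_{B_d}\|_1+2\eta.
\end{equation}
By \eqref{eq:rep} and (i), $Ax$ is within $(2D+3)\eta$ of the argument of $\ell$ in (iv).
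Hence
\begin{equation}\label{eq:almost}
\ell(Ax)\ge V(\bar\mu,Q_T)-(2D+4)\eta.
\end{equation}

It remains to compare the times of the atoms of $\bar\mu$ and $\mu_{x,B}$.
For $d<D$, split the following inner product over $H_d$ and its complement, and use $\|x\|_1\le\sqrt k$:
\[
Q_{t_d}-\eta\le\langle\bar x^{t_d},x\rangle\le\sqrt{Q_{t_d}}\,\|x_{H_d}\|+\theta\le\frac{Q_{t_d}+q_d}2+\theta.
\]
Thus $Q_{t_d}\le q_d+4\theta$.
By \eqref{eq:check}, $Q_{t_d-1}\le q_{d-1}+5\theta$ for $1\le d\le D$.
Also $|Q_T-\|x\|^2|\le2\eta$.
With \eqref{eq:mass}, Lemma~\ref{lem:compare} now gives
\[
V(\mu_{x,B},\|x\|^2)\le V(\bar\mu,Q_T)+2D\eta+2\sqrt{5\theta}+\sqrt{2\eta}.
\]
Combining this with \eqref{eq:almost}, we obtain
\[
\ell(Ax)\ge V_T(x)-2\sqrt{5\theta}-\sqrt{2\eta}-(4D+4)\eta.
\]
Since $D\le1+1/\theta$, the error is below $\eps/2$ for small $\theta$ and then small $\eta$.

\hfill(End of Proof of Theorem~\ref{thm:lower})

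\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}

Let $K$ be the largest norm of a submatrix formed by $2k$ columns of $A$.
Since $\log\binom n{2k}=O(m)$, facts (G1) and (G3) give a constant $K_0=K_0(R)$ such that $\E K\le K_0$ for large $m$, and $K\le K_0$ w.h.p.

We may restrict to $x$ supported on $[k]$.
On this set, $M$ is $K$-Lipschitz in $x$.
For each fixed $x$, it is $1$-Lipschitz in $A$ for the Frobenius norm.
An $\eta$-net of these $x$ has $e^{o(m)}$ points, so (G1) gives $\sup_{x\in\Sigma}|M(x)-\E M(x)|=\oP$.

It remains to show that $\E M(x)-\widehat V(x)\to0$ uniformly.
By (G1) again, it suffices to prove the following two estimates for each $\eps>0$, uniformly in $x\in\Sigma$:
\begin{align}
\Prob\big(M(x)\le\widehat V(x)+\eps\big)&\ge e^{-o(m)},\label{eq:exist}\\
\Prob\big(M(x)\ge\widehat V(x)-\eps\big)&\to1.\label{eq:nonexist}
\end{align}

\paragraph{Proof of \eqref{eq:exist}.}
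We use a replacement lemma.
Its one-step inequality is the familiar correlation gap bound for a union of events (see~\cite{adsy}).

\begin{lemma}\label{lem:replace}
Let $\mathcal S_1,\dots,\mathcal S_k$ be independent random lists of at most $J$ points of $\R^m$, of deterministic lengths.
Suppose that each point of $\mathcal S_j$ has law $\pi_j$, with arbitrary dependence inside a list.
Let $\mathcal S_1',\dots,\mathcal S_k'$ be independent lists, where $\mathcal S_j'$ consists of $J$ independent points with law $\pi_j$.
Then for every Borel set $Y$,
\[
\Prob(\mathcal S_1'+\dots+\mathcal S_k'\text{ meets }Y)\ge(1-1/e)^k\,\Prob(\mathcal S_1+\dots+\mathcal S_k\text{ meets }Y).
\]
\end{lemma}
\begin{proof}
Replace the lists one at a time.
Given the other lists, the event says that the $j$-th list meets a fixed set, of $\pi_j$-measure $a$, say.
For $\mathcal S_j$, this has probability at most $\min\{1,Ja\}$.
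For $\mathcal S_j'$, it has probability $1-(1-a)^J\ge(1-1/e)\min\{1,Ja\}$.
\end{proof}

By Proposition~\ref{prop:rate}, there is $T=T(\eps,R)$ with the following property for large $m$.
For each $x$, some $z\succeq x$ supported on $[k]$ has $V_T(z)\le\widehat V(x)+\eps/2$.
Let $B$ be an optimal schedule for $z$, restricted to $[k]$.

By the Hardy--Littlewood--P\'olya theorem~\cite{moa}, there is a doubly stochastic $k\times k$ matrix $\Pi$ with $x_j^2=\sum_i\Pi_{ji}z_i^2$.
Put
\[
p_{jd}:=\sum_{i\in B_d}\Pi_{ji},\qquad c_{jd}:=\Big(\sum_{i\in B_d}\Pi_{ji}z_i^2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, $c_{jd}\sqrt{p_{jd}}\ge\sum_{i\in B_d}\Pi_{ji}|z_i|$.
Summing over $j$, we see that the parameters \eqref{eq:pools} satisfy $\sigma_d=\|z_{B_d}\|$, and $a_d\ge\gamma\|z_{B_d}\|_1$ for $d\ge1$.
Hence $U_0(0)\le V_T(z)$.
Also $\sum_{j,d}c_{jd}\le\sqrt{k(T+1)}=O(1/\gamma)$.
By Lemma~\ref{lem:steer}, with probability at least $1/2$ for large $m$, some selection from the pools $\mathcal P_{jd}$ has weighted sum in
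\[
Y:=\{y:\ell(y)\le\widehat V(x)+\eps\}.
\]

Now group the pools by $j$ instead of $d$.
Let $\mathcal S_j$ list all sums $\sum_dc_{jd}\xi_{jd}$ with $\xi_{jd}\in\mathcal P_{jd}$.
Since $\sum_dp_{jd}=1$, this list has at most $J=\lfloor n/k\rfloor$ points.
Since $\sum_dc_{jd}^2=x_j^2$, each point has the law of $x_j\xi$.
Let $\mathcal S_j'$ list the columns of $A$ in the section $S_j$, multiplied by $x_j$.
Every point of $\mathcal S_1'+\dots+\mathcal S_k'$ has the form $APx$.
So Lemma~\ref{lem:replace} gives
\[
\Prob\big(M(x)\le\widehat V(x)+\eps\big)\ge\tfrac12(1-1/e)^k=e^{-o(m)}.
\]

\paragraph{Proof of \eqref{eq:nonexist}.}
The next lemma says that a rare noise vector does no better than a typical one followed by a control of suitable size.

\begin{lemma}\label{lem:iso}
Let $F:\R^m\to\R$ be $1$-Lipschitz, $\sigma\in[0,1]$, $r\ge0$ and $\eta\ge2/\sqrt m$.
Put $F_r(y)=\min_{\|u\|\le\sigma r}F(y+u)$.
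Then
\[
\Prob\big(F(\sigma\xi)<\E F_r(\sigma\xi)-\eta\big)\le e^{-mr^2/2}.
\]
\end{lemma}
\begin{proof}
The function $F_r$ is $1$-Lipschitz.
By (G1), the set $\{v:F_r(\sigma v)\ge\E F_r(\sigma\xi)-\eta\}$ has probability at least $1/2$.
If $\xi$ is within distance $r$ of a point $v$ of this set, then $F(\sigma\xi)\ge F_r(\sigma v)$.
Now apply (G2).
\end{proof}

Fix an integer $D\ge2$ and $\eta\in(0,1)$, and put $h=\lceil k/D\rceil$.
For $1\le d\le D$, let $\sigma_d$ be the norm of the block $x_{((d-1)h+1)},\dots,x_{(dh)}$.
Let $q_d=\sigma_1^2+\dots+\sigma_d^2$ and $q_0=0$.
The $\sigma_d$ are nonincreasing, so $\sigma_d^2\le1/d$.

For every set of $h$ coordinates, take an $\eta$-net of the unit vectors supported on it, and let $\mathcal N$ be the union of these nets.
Then
\[
|\mathcal N|\le(en/h)^h(3/\eta)^h\le(n/k)^h(3eD/\eta)^h.
\]
Call a tuple $(\omega_1,\dots,\omega_D)\in\mathcal N^D$ \emph{admissible} if its members have disjoint supports.
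For such a tuple, put $y_d=\sum_{e\le d}\sigma_eA\omega_e$.
The vectors $A\omega_e$ are independent copies of $\xi$.
Since $Dh\le2k$ for large $m$, every $APx$ is within $K\eta$ of the point $y_D$ of some admissible tuple.

Let $\Lambda=\{0,1,\dots,(D+1)h\}^D$.
For $l\in\Lambda$, define
\[
F^l_D:=\ell,\qquad F^l_{d-1}(y):=\E\min_{\|u\|\le\gamma\sigma_d\sqrt{l_d}}F^l_d(y+\sigma_d\xi+u).
\]
This is the recursion \eqref{eq:dp} with each control placed after its noise.
By Lemma~\ref{lem:dp},
\[
F_0^l(0)=V(\mu^l,\|x\|^2),\qquad\mu^l:=\sum_{d=1}^D\gamma\sigma_d\sqrt{l_d}\,\delta_{q_d}.
\]

For an admissible tuple, let $\hat l_d$ be the least integer $i\ge0$ such that
\begin{equation}\label{eq:cost}
F_d^l(y_d)\ge\E_\xi\min_{\|u\|\le\gamma\sigma_d\sqrt i}F_d^l(y_{d-1}+\sigma_d\xi+u)-\eta\qquad\text{for all }l\in\Lambda,
\end{equation}
with $\hat l_d=\infty$ if there is none.
It depends on the tuple only through $\omega_1,\dots,\omega_d$.
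Since $e^{m\gamma^2/2}=n/k$, Lemma~\ref{lem:iso} gives
\[
\Prob\big(\hat l_d\ge i\mid A\omega_1,\dots,A\omega_{d-1}\big)\le|\Lambda|\,(n/k)^{1-i}\qquad(i\ge0).
\]

Put $L_d=\hat l_1+\dots+\hat l_d$ and $L_0=0$.
If $L_d\ge(d+1)h$, there are integers $0\le i_e\le\hat l_e$, for $e\le d$, whose sum is $(d+1)h$.
There are at most $|\Lambda|$ such integer vectors, so
\[
\Prob\big(L_d\ge(d+1)h\big)\le|\Lambda|^{D+1}(n/k)^{D-(d+1)h}.
\]
Sum this over $d$ and over the at most $|\mathcal N|^d$ initial segments $(\omega_1,\dots,\omega_d)$.
The total is at most
\[
D\,|\Lambda|^{D+1}(3eD/\eta)^{Dh}(n/k)^{D-h},
\]
which tends to zero because $h\to\infty$ and $n/k\to\infty$.
So w.h.p.\ every admissible tuple satisfies
\begin{equation}\label{eq:cumulative}
L_d\le(d+1)h\qquad(1\le d\le D).
\end{equation}
In particular $\hat l\in\Lambda$.
Applying \eqref{eq:cost} with $l=\hat l$ for $d=D,\dots,1$ gives
\begin{equation}\label{eq:chain}
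\ell(y_D)\ge V(\mu^{\hat l},\|x\|^2)-D\eta.
\end{equation}

We now turn $\hat l$ into a vector $z\succeq x$.
Let $l_d'=(L_d-3h)_+-(L_{d-1}-3h)_+$.
Then $0\le l_d'\le\hat l_d$ and $\sum_d(\hat l_d-l_d')\le3h$.
Let $z$ consist of $D$ blocks, where the $d$-th has $l_d'+1$ equal entries and norm $\sigma_d$.
Assume that $m$ is so large that $h\ge D$.
By \eqref{eq:cumulative}, the first $d$ blocks have at most $(d-2)_+h+d\le(d-1)h+1$ entries.
Hence for $(d-1)h<j\le dh$,
\[
\knorm{z}_{j,2}^2\ge q_d\ge\knorm{x}_{j,2}^2.
\]
Since also $\|z\|^2=q_D=\|x\|^2$, we have $z\succeq x$.

Schedule these blocks as $B_1,\dots,B_D$, and put the remaining zero entries in $B_0$.
Then $\mu_{z,B}=\sum_d\gamma\sigma_d\sqrt{l_d'+1}\,\delta_{q_{d-1}}$.
If $d$ is the first index with $q_d\ge q$, then the atoms of $\mu_{z,B}$ with index greater than $d$ lie in $[q,\infty)$.
So for every $q$,
\[
\mu^{\hat l}[q,\infty)-\mu_{z,B}[q,\infty)
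\le\gamma\max_d\sigma_d\sqrt{\hat l_d}+\gamma\sum_d\sigma_d\sqrt{\hat l_d-l_d'}
\le\gamma\sqrt{2h}+\gamma\sqrt{3h}.
\]
The last step uses $\sigma_d^2\le1/d$, the bound \eqref{eq:cumulative} and the Cauchy--Schwarz inequality.
By Proposition~\ref{prop:rate} and Lemma~\ref{lem:compare},
\[
\widehat V(x)\le V_\infty(z)\le V(\mu_{z,B},\|z\|^2)\le V(\mu^{\hat l},\|x\|^2)+4\gamma\sqrt h.
\]
Together with \eqref{eq:chain}, this shows that w.h.p.
\[
M(x)\ge\widehat V(x)-4\gamma\sqrt h-(D+K_0)\eta.
\]
The bound on the failure probability does not depend on $x$, and $\gamma\sqrt h\to\sqrt{R/D}$.
Choosing $D$ large and then $\eta$ small proves \eqref{eq:nonexist}.

\hfill(End of Proof of Theorem~\ref{thm:global})

\end{document}
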